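\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Shared Deconfounder Dimension: Sharp Thresholds for Label-Specific Sufficiency in Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the label-specific nodes of Attribution Projection Calculus can be merged. We study classifiers with Gaussian features in which each of $m$ labels has its own $p$-dimensional linear node, sufficient for that label up to a total excess Brier risk $\varepsilon$. We find, up to constants, the worst-case excess risk of the best single $d$-dimensional node serving all labels. As $d$ increases, this risk passes through the orders $1$, $1/\log(1/\varepsilon)$, $\sqrt{\varepsilon}$ and $\varepsilon$. For $p\ge2$ the transitions occur exactly at $\lfloor mp/2\rfloor$, $(m-1)(p-1)+\lfloor m/2\rfloor$ and $(m-1)p$. For deterministic labels the two middle regimes disappear, and the risk drops from $1$ to $\varepsilon$ at $\lfloor mp/2\rfloor$. The bounds require no smoothness and are uniform in the number of features and in the angles between the nodes. As a consequence, nodes that are both sufficient and pairwise separated carry no information about the label.
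\end{abstract}

\section{Introduction}

Explaining a prediction often begins with finding a few combinations of the features that determine it. In a multiclass problem, one can look for combinations that serve all labels, or give each label its own. Amin's Attribution Projection Calculus \cite{amin} takes the second route. It assigns to label $l$ a $p$-dimensional linear node $X_l$, called its deconfounder, and asks that this node be sufficient for that label.

This paper asks how much of such an architecture is redundant. \emph{If every label has a nearly sufficient node of dimension $p$, how well can one node of dimension $d$ replace all $m$ of them?} Stacking $m-1$ of the nodes gives a nearly sufficient node of dimension $(m-1)p$, because the probability of the last label is determined by the others. The question is what happens below that dimension.

The key observation is that the label probabilities are bounded and sum to one. Under exact sufficiency, this forces the relevant directions to be shared by pairs of labels, so that half of the $mp$ dimensions are redundant. Approximate sufficiency permits other kinds of cancellation, each with its own cost. We determine these costs for Gaussian features. When the nodes have total excess risk $\varepsilon$ and $p\geq 2$, the worst-case excess risk of the best shared node is:
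\begin{itemize}
\item bounded away from zero, below $\lfloor mp/2\rfloor$ dimensions;
\item of order $1/\log(1/\varepsilon)$, starting at $\lfloor mp/2\rfloor$ dimensions;
\item of order $\sqrt\varepsilon$, starting at $(m-1)(p-1)+\lfloor m/2\rfloor$ dimensions;
\item of order $\varepsilon$, starting at $(m-1)p$ dimensions.
\end{itemize}
For ten labels with three-dimensional nodes, the transitions are at $15$, $23$ and $27$.

Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} states the main theorem and proves its upper bounds. Section~\ref{sec:sharp} gives matching constructions. Sections~\ref{sec:comparison} and~\ref{sec:applications} compare and apply the results, and Section~\ref{sec:conclusion} concludes. Two lemmas are proved in the appendix.

\section{Background and Related Work}\label{sec:background}

\subsection{Label-Specific Nodes and Sufficient Dimension Reduction}

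The dimensional analysis in \cite{amin} treats one label at a time, and a separate axiom asks that different nodes be maximally separated. We use the model and the notion of sufficiency of that paper, but none of its theorems.

Sufficient dimension reduction \cite{li,cook} studies the central subspace, the smallest linear summary of the features that preserves the conditional law of the response. For a categorical response, it is the span of the subspaces belonging to the class indicators; see \cite{yinli} for a general version. This gives the bound $(m-1)p$. Recently, Bateni et al.\ \cite{bateni} studied the number of linear scores needed for omniprediction. They show that requiring even one class probability to depend on a single score can force positive regret. Our question runs in the other direction: we assume that every class has a good low-dimensional summary and ask what follows for the classes jointly.

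\subsection{Identities between Ridge Functions}

A function of a linear projection is called a generalized ridge function. A classical finite-difference argument shows that univariate ridge functions with distinct directions and constant sum are polynomials, under mild regularity conditions \cite{pinkus13,pinkus15}. The same argument underlies the Darmois--Skitovich theorem and its vector versions \cite{klr}.

Our exact bound $\lfloor mp/2\rfloor$ can be derived quickly from that argument. Lemma~\ref{lem:poly} is a Gaussian form of it. Our contribution is the approximate problem, where the subspaces may nearly coincide and the functions may oscillate arbitrarily fast. Logarithmic rates caused by Gaussian tails are familiar from the stability theory of Cram\'er's theorem \cite{sapogov}.

\subsection{Low-Dimensional Approximation in Gaussian Space}

Gradient second moments are a standard tool for finding a good subspace \cite{zahm}. De, Mossel and Neeman \cite{dmn1,dmn2} combine them with Ornstein--Uhlenbeck smoothing to test whether a function is close to a low-dimensional one, under a surface-area condition. We have no regularity condition, so we choose an anisotropic smoothing through a log-determinant variational problem. This device is adapted from Tyler's scatter estimator \cite{tyler}, Forster's isotropic position \cite{forster} and the Gaussian information bottleneck \cite{chechik}.

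\section{Network Model and Problem Formulation}\label{sec:model}

\subsection{Network Structure}

Fix $m\ge2$ and $p\ge1$. The network of \cite{amin} has three layers:
\begin{itemize}
\item a source $S\in\R^n$, which we take to be standard Gaussian;
\item intermediate nodes $X_l=W_lS+\epsilon_l$ for $1\le l\le m$, where $W_l\in\R^{p\times n}$ and the noises are independent of each other and of $S$;
\item a destination $D=(D_1,\dots,D_m)$, drawn given $(X_1,\dots,X_m)$, which we take to be the indicator vector of the label.
\end{itemize}
The associated \emph{classifier} is $g=(g_1,\dots,g_m)$, where $g_l(s)=P(D_l=1\mid S=s)$. More generally, a classifier is any measurable $g$ with $g_l\ge0$ and $\sum_lg_l=1$. It is \emph{deterministic} if every $g_l$ takes values in $\{0,1\}$.

\subsection{Problem Formulation}

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Gaussian $L^2$ norm and inner product. For a subspace $V$, let $P_V$ be the orthogonal projection onto $V$, and let $E_Vf=\E[f(S)\mid P_VS]$. Then $\|g_l-E_Vg_l\|^2$ is the excess Brier risk of predicting $D_l$ from $P_VS$.

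\begin{definition}[Label-Specific Sufficiency]
A classifier is \emph{$(p,\varepsilon)$-sufficient} if there are subspaces $V_1,\dots,V_m$ of dimension at most $p$ such that
\begin{equation}\label{eq:suff}
\sum_{l=1}^m\|g_l-E_{V_l}g_l\|^2\le\varepsilon.
\end{equation}
\end{definition}

\begin{definition}[Cost of Sharing]
Let $\cR(g,U)=\sum_l\|g_l-E_Ug_l\|^2$, and put
\[
\omega_d(\varepsilon)=\sup_g\ \inf_{\dim U\le d}\cR(g,U).
\]
The supremum is over all $(p,\varepsilon)$-sufficient classifiers, with any number of features. Restricting it to deterministic classifiers defines $\omega_d^{\rm det}(\varepsilon)$.
\end{definition}

The condition used in \cite{amin} is $I(D_l;S\mid X_l)=0$. Its approximate form implies ours.

\begin{theorem}[From Nodes to Subspaces]\label{thm:nodes}
The classifier of the network satisfies \eqref{eq:suff}, with $V_l$ the row space of $W_l$ and $\varepsilon=\frac12\sum_lI(D_l;S\mid X_l)$, measured in nats.
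\end{theorem}

\begin{proof}
By Pinsker's inequality,
\[
\E\big[P(D_l=1\mid S,X_l)-P(D_l=1\mid X_l)\big]^2\le\tfrac12I(D_l;S\mid X_l).
\]
The conditional expectation given $S$ of the first term in the bracket is $g_l(S)$. That of the second is a function of $W_lS$. Jensen's inequality completes the proof.
\end{proof}

\subsection{Mathematical Representation}

Given \eqref{eq:suff}, we write
\begin{equation}\label{eq:zeta}
V=V_1+\dots+V_m,\qquad f_l=E_{V_l}g_l,\qquad \zeta=\sum_lf_l-1.
\end{equation}
Then $\dim V\le mp$, $\|f_l\|\le1$ and $\|\zeta\|\le\sqrt{m\varepsilon}$.

The orthonormal Hermite polynomials are $h_j$ and $h_\alpha$, and the coefficients of $f$ in this basis are $\hat f_\alpha$. The \emph{influence} of a unit vector $v$ on $f$ is $\Inf_v(f)=\|f-E_{v^\perp}f\|^2$. Unless stated otherwise, $C,c,c'$ are positive constants depending only on $m$ and $p$.

\section{The Cost of a Shared Deconfounder}\label{sec:main}

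\subsection{Critical Dimensions}

\begin{definition}[Critical Dimensions]
Define $d_1\le d_2\le d_3$ by
\[
d_1=\lfloor mp/2\rfloor,\qquad
d_2=\begin{cases}(m-1)(p-1)+\lfloor m/2\rfloor,&p\ge2,\\ m-1,&p=1,\end{cases}
\qquad d_3=(m-1)p.
\]
\end{definition}

\begin{theorem}[Sharp Cost of Sharing]\label{thm:main}
For every $d\geq0$ and $0<\varepsilon\le1/2$, up to factors depending only on $m,p,d$,
\[
\omega_d(\varepsilon)\asymp
\begin{cases}
1,&d<d_1,\\
1/\log(1/\varepsilon),&d_1\le d<d_2,\\
\sqrt\varepsilon,&d_2\le d<d_3,\\
\varepsilon,&d\ge d_3,
\end{cases}
\qquad\quad
\omega_d^{\rm det}(\varepsilon)\asymp
\begin{cases}
1,&d<d_1,\\
\varepsilon,&d\ge d_1.
\end{cases}
\]
\end{theorem}

Both quantities are at most $1$, nondecreasing in $\varepsilon$ and nonincreasing in $d$. We therefore assume from now on that $\varepsilon>0$ is sufficiently small. The upper bounds are Theorems~\ref{thm:log}--\ref{thm:linear}, and the lower bounds are Theorems~\ref{thm:A}--\ref{thm:D}.

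\subsection{Overlap Analysis}

The span of the intersections $V_k\cap V_l$ has dimension at most $d_1$, but it depends discontinuously on the subspaces. We first construct a stable substitute, using the maximal-volume argument familiar from Auerbach bases.

\begin{lemma}[Overlap Subspace]\label{lem:overlap}
Let $\Lambda=p+2$. There is a subspace $U\subseteq V$ with $\dim U\le d_1$ and the following property. For every unit $v\in V\cap U^\perp$ and all $k\ne l$, some vector $b$ satisfies
\begin{equation}\label{eq:b}
b\perp V_k,\qquad P_{V_l}b=P_{V_l}v,\qquad |b|\le\Lambda.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_\rho$ be the compact set of vectors in $V$ that have length at most $\rho$ and lie within distance $1$ of $V_l$ for at least two indices $l$. Choose $r\ge0$ and $\xi_1,\dots,\xi_r\in Z_\rho$ to maximize $\Lambda^{-r}$ times the $r$-dimensional volume of their parallelepiped, with the empty volume equal to $1$. Let $U_\rho$ be their span. By maximality, every vector of $Z_\rho$ is within distance $\Lambda$ of $U_\rho$, and each $\xi_j$ is at distance at least $\Lambda$ from the span of the others.

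Suppose that $p+1$ of the $\xi_j$ lie within distance $1$ of the same $V_l$. Their projections satisfy a relation $\sum c_jP_{V_l}\xi_j=0$ with $\max|c_j|=1$. Then $\Lambda\le|\sum c_j\xi_j|\le p+1$, a contradiction. Counting incidences gives $2r\le mp$.

Let $U$ be a subsequential limit of $U_\rho$ as $\rho\to\infty$. By homogeneity,
\[
|v\cdot\xi|\le\dist(\xi,U)\le\Lambda|P_{V_k^\perp}\xi|\qquad\text{for all }\xi\in V_l.
\]
Thus $P_{V_k^\perp}\xi\mapsto v\cdot\xi$ is a well-defined linear functional on $P_{V_k^\perp}V_l$, of norm at most $\Lambda$. The vector $b$ representing it satisfies \eqref{eq:b}.
\end{proof}

Put $q=m-1$. For a unit vector $v$, expand $f(s)=\sum_jf^{(j)}(P_{v^\perp}s)h_j(v\cdot s)$, and let $\Pi_vf$ be the part of this sum with $j\ge q$.

\begin{lemma}[Approximate Polynomiality]\label{lem:poly}
Fix $l$, a unit vector $v$ and $\Lambda\ge1$. If for each $k\ne l$ some $b_k$ satisfies \eqref{eq:b}, then
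\[
\|\Pi_vf_l\|^2\le\frac{(q\Lambda^2)^q}{q!}\|\zeta\|^2.
\]
\end{lemma}

\begin{proof}
Let $a=(q\Lambda^2)^{-1/2}$, and let $T_k$ for $k\ne l$ be independent standard Gaussians. Since $a^2\sum_k b_kb_k^\top\preceq I$, we can represent standard Gaussian vectors as
\[
S=Z+a\sum_{k\ne l}T_kb_k,\qquad S'=Z'+a\sum_{k\ne l}T_kv,
\]
where $Z,Z'$ are centered Gaussians independent of the $T_k$. Let $\E_k$ average over $T_k$, and let $\Delta=\prod_{k\ne l}(I-\E_k)$. This orthogonal projection annihilates constants. It also annihilates $f_k(S)$ for $k\ne l$, because $f_k(S)$ does not depend on $T_k$. Hence $\|\Delta f_l(S)\|\le\|\zeta\|$.

By \eqref{eq:b}, the vectors $P_{V_l}Z$ and $P_{V_l}Z'$ have the same law, and the coefficients of $T_k$ in $P_{V_l}S$ and $P_{V_l}S'$ agree. Therefore $\|\Delta f_l(S')\|=\|\Delta f_l(S)\|$.

Write $v\cdot S'=\sqrt{1-qa^2}\,T_0+a\sum_{k\neq l}T_k$, where $T_0$ is another independent standard Gaussian. For a unit vector $w$, the Hermite addition formula reads
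\[
h_j(w\cdot T)=\sum_{|\alpha|=j}\sqrt{j!/\alpha!}\;w^\alpha h_\alpha(T).
\]
The operator $\Delta$ keeps the terms with $\alpha_k\ge1$ for every label $k\ne l$. It follows that
\[
\|\Delta f_l(S')\|^2=\sum_j\pi_j\|f_l^{(j)}\|^2,
\]
where $\pi_j$ is the probability that $j$ independent balls hit all of $q$ specified bins, each of probability $a^2$. For $j\ge q$ we have $\pi_j\ge q!\,a^{2q}$.
\end{proof}

\subsection{The Logarithmic Regime}

A bounded function that is close to a polynomial must be close to a constant. The next lemma, proved in Appendix A, quantifies this. Part (b) is a weak form of the Gaussian tail bound in \cite{kko}.

\begin{lemma}[Bounded Near-Polynomials]\label{lem:one}
Let $F:\R\to[0,1]$ be measurable, and let $\tau=\sum_{j\ge q}\hat F_j^2$.
\begin{enumerate}
\item[(a)] For every $R\ge1$, $\Var F\le C(R^{-2}+e^{R^2/2}\tau)$.
\item[(b)] If $F$ takes values in $\{0,1\}$, then $\Var F\le C\tau$.
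\end{enumerate}
\end{lemma}

\begin{theorem}[Half of the Dimensions Suffice]\label{thm:log}
There is a subspace $U$ of dimension at most $d_1$, depending only on $V_1,\dots,V_m$, such that every classifier satisfying \eqref{eq:suff} has $\cR(g,U)\le C/\log(1/\varepsilon)$. If $g$ is deterministic, then $\cR(g,U)\le C\varepsilon$.
\end{theorem}

\begin{proof}
Take $U$ from Lemma~\ref{lem:overlap}, and let $v\in V\cap U^\perp$ be a unit vector. By Lemma~\ref{lem:poly},
\[
\|\Pi_vg_l\|\le\|\Pi_vf_l\|+\|g_l-f_l\|\le C\sqrt\varepsilon.
\]
Apply Lemma~\ref{lem:one} to $x\mapsto g_l(y+xv)$, and average over Gaussian $y\in v^\perp$. With $R^2=\log(1/\varepsilon)$, this gives $\Inf_v(g_l)\le C/\log(1/\varepsilon)$. In the deterministic case it gives $\Inf_v(g_l)\le C\varepsilon$.

If $(v_i)$ is an orthonormal basis of $V\cap U^\perp$, the Hermite expansion yields
\[
\|g_l-E_Ug_l\|^2\le\|g_l-E_Vg_l\|^2+\sum_i\Inf_{v_i}(g_l).
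\]
The first term is at most $\varepsilon$, and the sum has at most $mp$ terms.
\end{proof}

The shared node in this theorem is determined by the weights alone. The next regime uses the classifier as well.

\subsection{The Square-Root Regime}

The guiding fact concerns symmetric matrices with sum zero: their ranges span a space of dimension at most half the sum of their ranks. We apply an approximate version to averaged Hessians of the $f_l$. To do so without smoothness, we need norms in which differentiation does not amplify $\zeta$.

For polynomials $f,f'$ and a symmetric matrix $A$, define
\[
B_A(f,f')=\sum_{j\ge0}\frac1{j!}\,(\E\nabla^jf)\cdot A^{\otimes j}(\E\nabla^jf').
\]
In an eigenbasis of $A$ with eigenvalues $a_i$, this equals $\sum_\alpha a^\alpha\hat f_\alpha\hat f'_\alpha$. In particular, $B_I$ is the Gaussian inner product, and $B_A$ is positive semidefinite when $A$ is. Differentiating the definition gives
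\begin{equation}\label{eq:dB}
\frac{d}{dt}B_{A+tY}(f,f)\Big|_{t=0}=\sum_{i,j}Y_{ij}B_A(\partial_if,\partial_jf).
\end{equation}

\begin{definition}[Smoothed Attribution and Curvature]
For $0\prec Q\preceq I$, let $\partial_v^Q=\partial_{Q^{1/2}v}$, and define the inner products
\[
\langle f,f'\rangle_{(1)}=\int_0^1B_{I-tQ}(f,f')\,dt,\qquad
\langle f,f'\rangle_{(2)}=\int_0^1tB_{I-tQ}(f,f')\,dt.
\]
The \emph{attribution matrix} $M(f)$ and the \emph{curvature} $\cH(f)$ are given, in any orthonormal basis, by
\[
M(f)_{ij}=\langle\partial_i^Qf,\partial_j^Qf\rangle_{(1)},\qquad
\cH(f)^2=\sum_{i,j}\|\partial_i^Q\partial_j^Qf\|_{(2)}^2.
\]
\end{definition}

Let $\phi(t)=B_{I-tQ}(f,f)$. By \eqref{eq:dB}, we have $\tr M(f)=-\int_0^1\phi'$ and $\cH(f)^2=\int_0^1t\phi''$. Also $\phi(1)\ge0\ge\phi'(1)$. Hence
\begin{equation}\label{eq:taylor}
\tr M(f)=\phi(0)-\phi(1)\le\|f\|^2,\qquad
\cH(f)^2=\phi(0)-\phi(1)+\phi'(1)\le\|f\|^2.
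\end{equation}

The following lemma says that a function using all of its $p\ge2$ directions must be curved. Its proof, in Appendix A, combines inequalities of Poincar\'e and Landau--Kolmogorov type. We write $\lambda_p$ for the $p$th largest eigenvalue.

\begin{lemma}[Curvature Bound]\label{lem:curv}
Let $f$ be a polynomial in $P_Ws$, where $\dim W=p\ge2$, and let $\|f\|\le1$. For every $0\prec Q\preceq I$,
\[
\lambda_p(M(f))\le3\cH(f).
\]
\end{lemma}

\begin{theorem}[Square-Root Stability]\label{thm:sqrt}
If $p\ge2$ and $g$ is $(p,\varepsilon)$-sufficient, there is a subspace $U$ with $\dim U\le d_2$ and $\cR(g,U)\le C\sqrt\varepsilon$.
\end{theorem}

\begin{proof}
We may assume $n>d_2\ge p$ and enlarge each $V_l$ to dimension exactly $p$. Truncate the Hermite expansions of the $f_l$ in \eqref{eq:zeta} at a common total degree, large enough that $\sum_l\|g_l-f_l\|^2\le2\varepsilon$. Each $f_l$ is now a polynomial in $P_{V_l}s$ with $\|f_l\|\le1$, and still $\|\zeta\|\le\eta:=\sqrt{m\varepsilon}\le1$. We work inside $V$, whose dimension is at most $mp$.

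Let $\kappa\in(0,1)$ be a small constant to be chosen, and put
\[
\delta=\kappa^{mp+2},\qquad \mu=\eta/\delta.
\]
The constants in Steps 1--4 do not depend on $\kappa$.

\emph{Step 1: choice of the subspace.} Let
\[
N(Q)=\sum_l\big(\|f_l\|^2-B_{I-Q}(f_l,f_l)\big).
\]
This polynomial in $Q$ vanishes at $0$ and is nonnegative for $0\preceq Q\preceq I$. Consequently,
\[
\mu\log\det Q-\int_0^1N(tQ)\,\frac{dt}t
\]
attains its maximum on $0\prec Q\preceq I$. Fix a maximizer $Q$, let $U$ be the range of $I-Q$, and put $M_l=M(f_l)/\mu$.

By \eqref{eq:dB}, the derivative of the objective in the direction $Q^{1/2}YQ^{1/2}$ is $\mu\tr[(I-\sum_lM_l)Y]$. The choices $Y=-vv^\top$ and $Y=Q^{-1}-I$ are feasible, so their derivatives are nonpositive. The first choice shows that $I-\sum_lM_l\succeq0$. The second then shows that this matrix vanishes on the range of $Q^{-1}-I\succeq0$, which is $U$. Thus
\begin{equation}\label{eq:iso}
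\sum_lM_l\preceq I,\qquad \sum_lv^\top M_lv=1\quad\text{for every unit }v\in U.
\end{equation}
In an eigenbasis of $Q$ we see that $B_{I-Q}(f,f)\le\|E_Uf\|^2$. By \eqref{eq:taylor} and \eqref{eq:iso},
\begin{equation}\label{eq:loss}
\sum_l\|f_l-E_Uf_l\|^2\le N(Q)=\mu\sum_l\tr M_l\le mp\,\mu.
\end{equation}
It remains to bound $\dim U$.

\emph{Step 2: averaged Hessians.} For each $l$, choose an entry $x_l=\partial_i^Q\partial_j^Qf_l$ with $\|x_l\|_{(2)}\ge\cH(f_l)/(mp)$. There is a polynomial $\psi$ with $\|\psi\|_{(2)}\le1$ and $|\langle x_l,\psi\rangle_{(2)}|\ge c\|x_l\|_{(2)}$ for all $l$. Indeed, the span of the $x_l$ has dimension at most $m$, so a random unit vector in it works with positive probability, by a union bound. If the span is zero, take $\psi=0$.

Define symmetric matrices by
\[
(H_l)_{ij}=\mu^{-1}\langle\partial_i^Q\partial_j^Qf_l,\psi\rangle_{(2)}.
\]
The ranges of $H_l$ and $M_l$ lie in the $p$-dimensional space $V_l'=Q^{1/2}V_l$. Lemma~\ref{lem:curv}, and \eqref{eq:taylor} applied to $\zeta$, give
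\begin{equation}\label{eq:H}
\lambda_p(M_l)\le C\|H_l\|_{\rm op},\qquad \Big\|\sum_lH_l\Big\|_{\rm op}\le\eta/\mu=\delta.
\end{equation}
Also $\tr M(\zeta)/\mu\le\eta^2/\mu\le\delta$. By the triangle inequality in $\|\cdot\|_{(1)}$, every label $k$ and unit vector $v$ satisfy
\begin{equation}\label{eq:last}
(v^\top M_kv)^{1/2}\le\delta^{1/2}+\sum_{l\ne k}(v^\top M_lv)^{1/2}.
\end{equation}

\emph{Step 3: counting conditions.} The $H_l$ have at most $mp$ nonzero eigenvalues in total. Hence there is $\theta\in\{\kappa,\dots,\kappa^{mp+1}\}$ such that no eigenvalue has modulus in $(\kappa\theta,\theta]$. Call an eigenvalue \emph{large} if its modulus exceeds $\theta$. Let $L_l\subseteq V_l'$ be spanned by the eigenvectors of $H_l$ with large eigenvalues, and let $r_l=\dim L_l$. Replacing $\psi$ by $-\psi$ if necessary, at most $\frac12\sum_lr_l$ of the large eigenvalues are positive.

Choose $k$ with $r_k$ minimal. Impose the following linear conditions on $v$:
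\begin{enumerate}
\item[(i)] For every $l$, $v$ is orthogonal to the eigenvectors of $H_l$ with large positive eigenvalues.
\item[(ii)] For $l\ne k$ with $r_l\ge1$, $v$ is orthogonal to $V_l'\cap L_l^\perp$.
\item[(iii)] For $l\ne k$ with $r_l=0$, $v$ is orthogonal to $p-1$ leading eigenvectors of $M_l$.
\end{enumerate}
With $r_l'=\max(r_l,1)$, the number of conditions is at most
\[
\frac12\sum_lr_l'+\sum_{l\ne k}(p-r_l')
=(m-1)p-\frac12\Big(\sum_{l\ne k}r_l'-r_k'\Big)
\le(m-1)p-\frac{m-2}2.
\]
The integer part of the right side is $d_2$.

\emph{Step 4: the dimension bound.} Suppose that $\dim U>d_2$. Then some unit $v\in U$ satisfies (i)--(iii). By \eqref{eq:H}, condition (i) and the choice of $\theta$,
\[
-\kappa\theta\le-\delta\le\sum_lv^\top H_lv\le-\theta\sum_l|P_{L_l}v|^2+m\kappa\theta.
\]
Thus $\sum_l|P_{L_l}v|^2\le(m+1)\kappa$. For the labels in (ii), the bound $M_l\preceq I$ gives
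\[
v^\top M_lv\le|P_{V_l'}v|^2=|P_{L_l}v|^2\le C\kappa.
\]
For the labels in (iii), \eqref{eq:H} gives $v^\top M_lv\le\lambda_p(M_l)\le C\kappa$. By \eqref{eq:last}, also $v^\top M_kv\le C\kappa$. Now \eqref{eq:iso} gives $1\le C\kappa$, which is false for a sufficiently small $\kappa=\kappa(m,p)$.

With this choice, $\dim U\le d_2$. Finally, \eqref{eq:loss} yields $\cR(g,U)\le4\varepsilon+2mp\,\mu=O(\sqrt\varepsilon)$.
\end{proof}

The count explains the formula for $d_2$. Normalization determines one label, and curvature saves about half a dimension for each of the others.

\subsection{The Linear Regime}

For completeness, we record the standard bound.

\begin{theorem}[Stacked Nodes]\label{thm:linear}
Under \eqref{eq:suff}, the space $U=V_1+\dots+V_{m-1}$ has $\dim U\le d_3$ and $\cR(g,U)\le m\varepsilon$.
\end{theorem}

\begin{proof}
The first $m-1$ labels contribute at most $\varepsilon$. Since $(I-E_U)g_m=-\sum_{l<m}(I-E_U)g_l$, the last contributes at most $(m-1)\varepsilon$.
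\end{proof}

\section{Theoretical Verification of Sharpness}\label{sec:sharp}

Each construction below uses $n>d$ features. Every candidate $U$ then lies in some hyperplane $v^\perp$, so it suffices to bound $\sum_l\Inf_v(g_l)$ from below, uniformly over unit vectors $v$. For any test function $\chi$,
\begin{equation}\label{eq:test}
\|\chi\|\,\Inf_v(g_l)^{1/2}\ge|\langle g_l,\chi\rangle|-\|E_{v^\perp}\chi\|.
\end{equation}
The Gaussian characteristic function also gives
\begin{equation}\label{eq:sine}
\|E_{v^\perp}\sin(K\xi\cdot s)\|\le e^{-K^2(\xi\cdot v)^2/2}.
\end{equation}

\subsection{Pairwise Contests}

\begin{theorem}[Constant Lower Bound]\label{thm:A}
If $d<d_1$, then $\omega_d(\varepsilon)\ge\omega_d^{\rm det}(\varepsilon)\ge c$.
\end{theorem}

\begin{proof}
Write the list $1,\dots,m$ a total of $p$ times and pair off consecutive entries. This gives a loopless directed multigraph on the labels, with $n=d_1$ edges and all degrees at most $p$. For each edge $a$, choose a unit vector $\xi_a\in\R^n$, so that these vectors form a basis and all lie within distance $t$ of $\xi_1$. Partition $\R$ into intervals $I_a$ of Gaussian measure $1/n$. When $\xi_1\cdot s\in I_a$, output the head of $a$ if $\sin(K\xi_a\cdot s)>0$, and its tail otherwise.

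Let $V_l$ be spanned by the $\xi_a$ for edges incident to $l$. An isolated label has $g_l=0$. For any other label, replace $\xi_1$ in the interval test by one of these $\xi_a$. This produces a function of $P_{V_l}s$ that differs from $g_l$ on a set whose measure tends to $0$ with $t$, uniformly in $K$. Fix $t$ so that \eqref{eq:suff} holds.

As $K\to\infty$, the phases $K\xi_a\cdot S$ modulo $2\pi$ converge in law to uniform variables, independent of each other and of $S$. This follows from their Fourier coefficients and the linear independence of the $\xi_a$. If $l$ is the head of $a$, we obtain $\langle g_l,\sin(K\xi_a\cdot s)\rangle\to1/(\pi n)$. Moreover, $\max_a|\xi_a\cdot v|$ is bounded away from zero on the unit sphere. For large $K$, \eqref{eq:test} and \eqref{eq:sine} give $\sum_l\Inf_v(g_l)\ge(4n)^{-2}$ for every unit $v$.
\end{proof}

\subsection{Truncated Linear Cancellation}

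\begin{theorem}[Logarithmic Lower Bound]\label{thm:B}
If $d<d_2$, then $\omega_d(\varepsilon)\ge c/\log(1/\varepsilon)$.
\end{theorem}

\begin{proof}
Let $Y=\{y\in\R^m:\sum_ly_l=0\}$ and $R^2=8\log(1/\varepsilon)$. First suppose $p\ge2$. Put $k=\lfloor m/2\rfloor$, and use the feature space $\R^k\times Y^{p-1}$, of dimension $d_2$. Write its points as $(x,y)$, where $y=(y^1,\dots,y^{p-1})$.

Choose a basis $\xi_1,\dots,\xi_k$ of $\R^k$ consisting of unit vectors within distance $\varepsilon$ of $\xi_1$. For $l\le2k$, put $j(l)=\lceil l/2\rceil$ and $\sigma_l=(-1)^l$. If $m$ is odd, put $j(m)=1$ and $\sigma_m=0$. Define
\[
g_l=\frac1m+\frac1{mp}\Big[\sigma_l\sin(K\xi_{j(l)}\cdot x)
+\frac{\mathbf 1_{|y|\le R}}R\sum_{a=1}^{p-1}y_l^a\sin(a\,\xi_1\cdot x)\Big].
\]
These functions are nonnegative and sum to one. Remove the indicator, and replace $\xi_1$ by $\xi_{j(l)}$ in the sum. The result depends only on the $p$ linear forms $\xi_{j(l)}\cdot x,y_l^1,\dots,y_l^{p-1}$. The total squared error is at most $C(e^{-R^2/4}+\varepsilon^2)\le\varepsilon$, for every $K$.

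Keep $\varepsilon$ fixed, let $K\to\infty$, and let unit vectors $v_K$ converge to $v=(v_x,v_y)$. By compactness of the sphere, it suffices to show that along every such sequence
\[
\liminf\sum_l\Inf_{v_K}(g_l)\ge c/R^2.
\]

If $v_x\ne0$, choose $j$ with $\xi_j\cdot v_x\ne0$. Then $\langle g_{2j},\sin(K\xi_j\cdot x)\rangle\to1/(2mp)$, and the claim follows from \eqref{eq:test} and \eqref{eq:sine}.

If $v_x=0$, let $\psi_1,\dots,\psi_{p-1}$ be the dual basis of $\sin u,\dots,\sin((p-1)u)$ within their span in Gaussian $L^2(\R)$. Put $\chi_a=(v_y\cdot y)\psi_a(\xi_1\cdot x)$. Then $\|\chi_a\|\le C$ and $E_{v^\perp}\chi_a=0$, so $\|E_{v_K^\perp}\chi_a\|\to0$ by continuity. Writing $v_y=(v_l^a)$, rotational symmetry in $y$ gives
\[
\langle g_l,\chi_a\rangle=\frac{\beta\,v_l^a}{mpR},\qquad
\beta=\frac{\E[|y|^2\mathbf 1_{|y|\le R}]}{\E|y|^2}\ge\frac12.
\]
Some $|v_l^a|$ is at least $(mp)^{-1/2}$, so \eqref{eq:test} proves the claim.

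For $p=1$, use the feature space $Y$ and $g_l=1/m+y_l\mathbf 1_{|y|\le R}/(mR)$. The same error estimate applies, and the test function $v\cdot y$ gives the lower bound.
\end{proof}

The directions $\xi_j$ play two roles here. At low frequency they act as one direction common to all labels. At frequency $K$ they act as $\lfloor m/2\rfloor$ different directions.

\subsection{Nearly Coincident Nodes}

The next construction uses the first-order cancellation familiar from border rank \cite{desilva}.

\begin{theorem}[Square-Root Lower Bound]\label{thm:C}
If $d_2\le d<d_3$, then $\omega_d(\varepsilon)\ge c\sqrt\varepsilon$.
\end{theorem}

\begin{proof}
The range is empty unless $m\ge3$. Let $z=(1,\dots,1,1-m)\in Y$ and $Y'=Y\cap z^\perp$. On $\R^p\times(Y')^p$, of dimension $d_3$, define for $0<t\le1$
\[
g_l=\frac1m+\frac{z_l}{2m^2p}\sum_{a=1}^p\big(\sin x_a+t\,y_l^a\cos x_a\,\mathbf 1_{t|y|\le1}\big).
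\]
This is a classifier, because $\sum_lz_l=\sum_lz_ly_l^a=0$ and each summand has modulus at most $2$. Each summand is within $Ct^2|y|^2$ of $\sin(x_a+ty_l^a)$. Thus $g$ is $(p,Ct^4)$-sufficient.

Let $\tilde g_l$ be the same function without the indicator, so that $\|g_l-\tilde g_l\|\le Ct^2$. Given a unit vector $v=(v_x,v_y)$, with $v_x=(v_a)$ and $v_y=(v_l^a)$, put
\[
\chi_a=(v\cdot s)(x_a^2-1)-\partial_v(x_a^2-1).
\]
Then $\|\chi_a\|\le C$. Gaussian integration by parts gives $E_{v^\perp}\chi_a=0$ and
\[
\langle\tilde g_l,\chi_a\rangle=\langle\partial_v\tilde g_l,x_a^2-1\rangle
=-\frac{z_le^{-1/2}}{2m^2p}(v_a+tv_l^a).
\]
Furthermore, $\sum_{l,a}(v_a+tv_l^a)^2=m|v_x|^2+t^2|v_y|^2\ge t^2$. By \eqref{eq:test}, some label has $\Inf_v(g_l)^{1/2}\ge ct-Ct^2$. Take $t=c'\varepsilon^{1/4}$.
\end{proof}

\subsection{Rare Labels}

\begin{theorem}[Linear Lower Bound]\label{thm:D}
For every $d$ and all $\varepsilon\le\varepsilon_0(d)$, we have $\omega_d(\varepsilon)\ge\omega_d^{\rm det}(\varepsilon)\ge\varepsilon/4$.
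\end{theorem}

\begin{proof}
In $\R^{d+1}$, let $g_1$ be the indicator of a centered ball of measure $\varepsilon/2$. Let $g_2=1-g_1$, and let the other labels vanish. Then \eqref{eq:suff} holds for any choice of subspaces. For small $\varepsilon$ we have $E_{v^\perp}g_1\le1/2$, so $\Inf_v(g_1)=\E[g_1(1-E_{v^\perp}g_1)]\ge\varepsilon/4$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. In the first three constructions the $V_l$ span the feature space, and in the fourth they can be chosen to do so when $d<mp$. For $d<mp$, all four classifiers are therefore realized by the three-layer network with noiseless nodes.

\subsection{Limitations and Scope}

\begin{enumerate}
\item \textbf{Feature distribution}: The rates are proved for Gaussian features, and whitening covers any nondegenerate covariance. Bounded features behave differently. On the unit ball of $Y$, the classifier $g_l=(1+y_l)/m$ has exactly sufficient scalar nodes but needs $m-1$ shared dimensions.
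\item \textbf{Constants}: The thresholds and the orders in $\varepsilon$ are sharp. The dependence of the constants on $m$ and $p$ is not optimized.
\item \textbf{Population setting}: The results concern the existence of predictive representations. They do not address estimation from samples or identification of causal effects.
\end{enumerate}

\section{Comparative Analysis with Existing Bounds}\label{sec:comparison}

Table~\ref{tab:comparison} compares Theorem~\ref{thm:main} with what the standard arguments of Section~\ref{sec:background} provide. We know of no earlier bound below $(m-1)p$ dimensions that tends to zero with $\varepsilon$ uniformly over the subspaces and the classifier.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Dimension}&\textbf{Standard arguments}&\textbf{General labels}&\textbf{Deterministic labels}\\
\midrule
$d<d_1$&Trivial bound $1$&$\Theta(1)$&$\Theta(1)$\\
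$d_1\le d<d_2$&Exact case $\varepsilon=0$&$\Theta(1/\log(1/\varepsilon))$&$\Theta(\varepsilon)$\\
$d_2\le d<d_3$&Exact case $\varepsilon=0$&$\Theta(\sqrt\varepsilon)$&$\Theta(\varepsilon)$\\
$d\ge d_3$&$O(\varepsilon)$ by stacking&$\Theta(\varepsilon)$&$\Theta(\varepsilon)$\\
\bottomrule
\end{tabular}
\caption{Worst-case excess risk of the best shared node.}\label{tab:comparison}
\end{table}

The last two columns show that the intermediate regimes require randomness in the labels.

\section{Applications}\label{sec:applications}

\subsection{Dimension of the Central Subspace}

\begin{theorem}[Exact Sufficiency]
Let $S$ have any almost everywhere positive density. If $D_l$ is conditionally independent of $S$ given $X_l$ for every $l$, then $D$ is conditionally independent of $S$ given a projection of dimension at most $\lfloor mp/2\rfloor$. This dimension cannot be reduced in general.
\end{theorem}

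\begin{proof}
The proof of Theorem~\ref{thm:nodes} shows that $g_l$ is almost everywhere a function of $W_ls$. This property and the conclusion depend only on the null sets of the feature distribution, so we may take $S$ Gaussian. Let $\varepsilon\to0$ in Theorem~\ref{thm:log}.

For sharpness, use the multigraph of Theorem~\ref{thm:A}, with one feature $s_a$ per edge. Let $X_l$ list the features on the edges incident to $l$. Put $g_l=1/m+(mp)^{-1}\sum_{a\ni l}\pm\sin s_a$, with opposite signs at the two ends of each edge. No nonzero $v$ has $\partial_vg_l\equiv0$ for all $l$.
\end{proof}

\subsection{Separation between Deconfounders}

One natural reading of the separation requirement in \cite{amin} is that different nodes should use different directions. On this reading, it conflicts with sufficiency.

\begin{theorem}[Separated Nodes Are Uninformative]
Suppose that \eqref{eq:suff} holds, and that nonzero vectors from different $V_l$ always make an angle of at least $\vartheta>0$. Then $\sum_l\Var g_l\le C/\log(1/\varepsilon)$, where $C=C(m,p,\vartheta)$. For deterministic labels the bound is $C\varepsilon$.
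\end{theorem}

\begin{proof}
For a unit vector $v$, labels $k\neq l$ and $\xi\in V_l$, we have $|v\cdot\xi|\le|P_{V_k^\perp}\xi|/\sin\vartheta$. As in Lemma~\ref{lem:overlap}, this gives \eqref{eq:b} with $\Lambda=1/\sin\vartheta$. The proof of Theorem~\ref{thm:log} now applies with $U=\{0\}$.
\end{proof}

In particular, if the nodes are exactly sufficient and their row spaces pairwise meet only at zero, then the label is independent of the features.

\section{Conclusion}\label{sec:conclusion}

We have determined the cost of replacing label-specific linear nodes by one shared node, for every number of labels, node dimension and shared dimension. The main contributions are:
\begin{itemize}
\item three exact thresholds, with matching upper and lower rates between them;
\item a single threshold, at half the total dimension, for deterministic labels;
\item a variational construction of the shared node that needs no smoothness or angle assumptions.
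\end{itemize}
Questions left open include:
\begin{itemize}
\item the optimal dependence of the constants on $m$ and $p$;
\item the thresholds for classifiers with bounded derivatives, since Theorems~\ref{thm:A} and~\ref{thm:B} use rapid oscillation;
\item the corresponding rates for bounded or heavy-tailed features.
\end{itemize}

\section{Appendix A: Mathematical Proofs}

\subsection{Proof of the Bound on Near-Polynomials}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $G(x)=\sum_{j<q}a_jx^j$ be the orthogonal projection of $F$ onto the polynomials of degree less than $q$. Then $\|F-G\|^2=\tau$ and $\Var F=\Var G+\tau$.

(a) The Gaussian density is at least $e^{-R^2/2}/\sqrt{2\pi}$ on $[-R,R]$. Hence
\[
\int_{-1}^1G(Rx)^2\,dx\le C(1+e^{R^2/2}\tau).
\]
Equivalence of norms on polynomials of degree less than $q$ gives $a_j^2R^{2j}\le C(1+e^{R^2/2}\tau)$. The claim follows from $\Var G\le C\sum_{j\ge1}a_j^2$.

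(b) Otherwise there are nonconstant $\{0,1\}$-valued $F_i$ with $\tau_i/\Var F_i\to0$. Their standardizations $(F_i-\E F_i)/\sqrt{\Var F_i}$ then converge in $L^2$, along a subsequence, to a polynomial of variance one. Each standardization has an atom of mass at least $1/2$, located in $[-\sqrt2,\sqrt2]$. The limit therefore has such an atom too. This is impossible for a nonconstant polynomial of a Gaussian variable.
\end{proof}

\subsection{Proof of the Curvature Bound}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Choose an orthonormal basis $w_1,\dots,w_p$ of $W$ in which $P_WQP_W$ is diagonal, with entries $0<\rho_1\le\dots\le\rho_p\le1$. The vectors $w_i'=Q^{1/2}w_i/\sqrt{\rho_i}$ form an orthonormal basis of $W'=Q^{1/2}W$. On functions of $P_Ws$, we have $\partial^Q_{w_i'}=\sqrt{\rho_i}\,\partial_{w_i}$, and $\partial_v^Q=0$ for $v\perp W'$. Thus $\lambda=\lambda_p(M(f))$ is the smallest eigenvalue of $M(f)$ on $W'$. Write $\cH=\cH(f)$.

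On functions of $P_Ws$, the form $B_A$ depends only on $P_WAP_W$. The Hermite polynomials in the coordinates $w_i\cdot s$ are therefore orthogonal for $B_{I-tQ}$, with squared norms
\[
u_\alpha(t)=\prod_i(1-t\rho_i)^{\alpha_i}.
\]
Put $a_\alpha=\int_0^1u_\alpha$ and $b_\alpha=\int_0^1tu_\alpha$. Both are nonincreasing in $\alpha$. Since $0\le u_\alpha\le1$, we have $a_\alpha\le1$ and
\[
a_\alpha^2=2\int_0^1u_\alpha(t)\int_0^tu_\alpha(t')\,dt'\,dt\le2b_\alpha.
\]

\emph{First estimate.} Test $M(f)$ on $w_1'$. Using $\sum\hat f_\alpha^2\le1$ and the Cauchy--Schwarz inequality,
\begin{align}
\lambda&\le\rho_1\sum_{\alpha_1\ge1}\alpha_1a_{\alpha-e_1}\hat f_\alpha^2
\le\rho_1+\rho_1\sum_{\alpha_1\ge2}(\alpha_1-1)a_{\alpha-e_1}\hat f_\alpha^2\notag\\
&\le\rho_1+\Big(2\rho_1^2\sum_{\alpha_1\ge2}\alpha_1(\alpha_1-1)b_{\alpha-2e_1}\hat f_\alpha^2\Big)^{1/2}
=\rho_1+\sqrt2\,\|(\partial^Q_{w_1'})^2f\|_{(2)}\le\rho_1+\sqrt2\,\cH.\label{eq:first}
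\end{align}

\emph{Second estimate.} Let $f_{\ge2}$ be the part of $f$ of Hermite degree at least two. Because $p\ge2$, there is a unit $v\in W'$ for which $\partial_v^Q$ annihilates the affine function $f-f_{\ge2}$. Hence $\lambda\le\tr M(f_{\ge2})$.

Let $N_\alpha$ count the successes in $|\alpha|$ independent trials, of which $\alpha_i$ have success probability $\rho_i$. Then $u_\alpha(1)=P(N_\alpha=0)$ and $-u_\alpha'(1)=P(N_\alpha=1)$. By \eqref{eq:taylor},
\[
\tr M(f_{\ge2})=\sum_{|\alpha|\ge2}\hat f_\alpha^2P(N_\alpha\ge1),\qquad
\cH^2=\sum_{|\alpha|\ge2}\hat f_\alpha^2P(N_\alpha\ge2).
\]
When $|\alpha|\ge2$, map each outcome with one success to an outcome with two, by changing one failure to a success. The new outcome has at least $\rho_1$ times the probability of the old one, and it has at most two preimages. Thus $\rho_1P(N_\alpha=1)\le2P(N_\alpha=2)$, and so $\rho_1P(N_\alpha\ge1)\le3P(N_\alpha\ge2)$. We conclude that $\rho_1\lambda\le3\cH^2$.

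Multiplying \eqref{eq:first} by $\lambda$ now gives $\lambda^2\le3\cH^2+\sqrt2\,\lambda\cH$, which implies $\lambda\le3\cH$.
\end{proof}

\end{document}
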